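\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[On the probability of the CJT for dependent voters]{On the probability of the Condorcet Jury Theorem for correlation structures of order at least three}
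\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Condorcet Jury Theorem assumes independent votes. We determine the prior probability of its conclusion when the dependence between votes is unknown. Fix $k\ge3$ and the competences of $n$ voters, each equal to $0$ or $1$ or bounded away from both. Draw the correlations of all sets of at most $k$ votes uniformly among their jointly feasible values. Suppose that no voter is worse than a coin toss and that the average competence exceeds $1/2$ by a fixed amount. We prove that, outside a set of prior probability $e^{-\Omega(n^k)}$, the majority is right with probability close to one under \emph{every} joint law with these correlations. The law of large numbers does not account for this: if the voters have a common competence in $(1/2,1)$, and either it is close to one or $k$ is large, the average correlation almost surely stays away from zero. As a consequence, an average competence above $1/2$ is not enough when some voters are worse than chance. For i.i.d.\ competences that exceed $1/2$ with positive probability, bounded noisy weights restore the conclusion. The case $k=2$ is not covered.
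\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Information aggregation with dependent voters}
A jury of $n$ members has to choose between two options, one of which is correct. Write $X_i=1$ if voter $i$ is right and $X_i=-1$ otherwise, and call $p_i=\bP(X_i=1)$ the competence of that voter. The Condorcet Jury Theorem (CJT) states that independent voters with a common competence $p>1/2$ satisfy
\begin{equation}\label{eq:CJP}
\lim_{n\to\infty}\bP\Big(\sum_{i=1}^nX_i>0\Big)=1 .
\end{equation}
The Miracle of Aggregation (MoA) gives the same limit when a fixed fraction of the voters is always right and the others toss coins. The conclusion \eqref{eq:CJP} is called the Condorcet Jury Property (CJP).

Voters share sources and talk to each other, so independence is the most disputed hypothesis of the theorem. There are three main ways of weakening it.
\begin{itemize}
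\item One assumes that the average covariance of the votes is small and applies Chebyshev's inequality \cite{Lad92,PZ12,Piv17}.
\item One specifies the mechanism behind the dependence: an opinion leader \cite{BPT89,Kar26}, common causes \cite{DS13} or a social network \cite{BA26}.
\item One takes the worst joint law allowed by the data \cite{ZK12,OIL21}. Competence alone then gives no jury theorem.
\end{itemize}
The first two approaches exhibit favorable forms of dependence and the third exhibits unfavorable ones. None of them says which kind is the exception.

\subsection{Prior probabilities and weights}
Romaniega \cite{Rom21} proposed to judge the applicability of the CJT by placing a measure on the unknown parameters and computing the probability of the CJP. He did so for independent voters with random competences. The probability is zero when the mean competence is $1/2$ and one when it is larger \cite[Theorems 3.3 and 3.12]{Rom21}. It also equals one under suitable noisy weights in an interval $[1,W]$, as soon as competent voters have positive probability \cite[Theorem 4.3]{Rom21}.

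He left the dependent case open \cite[Section 5]{Rom21} and pointed out two obstacles. The measure has to include the correlations, and these constrain each other, so it cannot be a product measure. Moreover, the criteria for the CJP are much less complete than for independent voters, for whom \cite{BP98} gives a characterization.

\subsection{Motivation and main results}
We solve this problem for the uniform prior on the correlations of orders $2,\dots,k$, for each fixed $k\ge3$. Given the competences, the feasible values of these correlations form a polytope, and the prior is its normalized volume. Throughout, each competence is $0$, $1$, or in a fixed interval $[\delta,1-\delta]$.

Our main result is Theorem \ref{th:main}. It implies that if all $p_i\ge1/2$ and the average competence exceeds $1/2$ by a fixed amount, then \emph{almost every correlation structure forces the CJP}, whatever the correlations of order higher than $k$ are. Both Condorcet's case and the MoA are included.

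One might suspect that a typical correlation structure is simply close to independence. Theorem \ref{th:hom} shows that this is false in general. For a common competence $p\in(1/2,1)$, the average covariance stays away from zero if $p$ is close to one or $k$ is large. For large $k$, the jury is nearly unanimous with probability about $2p-1$ and nearly tied otherwise. Even so, the close votes fall on the correct side. The Chebyshev criteria thus fail almost surely in this range, while their conclusion holds almost surely.

Dependence does change the role of incompetent voters. Unlike in the independent case, a mean competence above $1/2$ is not sufficient (Example \ref{ex:fail}). The remedy of \cite{Rom21} survives: for i.i.d.\ competences exceeding $1/2$ with positive probability, bounded noisy weights give the CJP almost surely (Theorem \ref{th:weights}).

The proofs compare volumes by means of an auxiliary spin glass. Describing a random point of a polytope through a convex optimization problem is in the spirit of Barvinok's work on contingency tables \cite{Bar10}; see also \cite{DLP20}. For $k=2$ and all $p_i=1/2$ our polytope is the cut polytope, whose volume is studied in \cite{ADD26,Cut26}. Our upper bound on volumes uses Urysohn's inequality, which was applied to convex hulls of tensors in \cite{AS06}. Our lower bound uses Hermite expansions of Gibbs averages, a method we take from Chatterjee \cite{Cha14}. Other borrowed ideas are credited where they appear.

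\subsection{Organization}
Section \ref{sec:not} fixes the notation. Section \ref{sec:main} defines the prior and states the results for simple majority, and Section \ref{sec:weights} treats weights. Section \ref{sec:concl} discusses limitations. The longer proofs are in the appendices. Appendix \ref{ap:model} sets up the Gaussian model, Appendix \ref{ap:vol} relates it to the prior, Appendix \ref{ap:states} studies its optimal states, and Appendix \ref{ap:proofs} proves Theorems \ref{th:main} and \ref{th:hom}.

\section{Notation and definitions}\label{sec:not}
Let $[n]=\{1,\dots,n\}$, $m_i=2p_i-1$ and $\bar X=n^{-1}\sum_iX_i$. For $x\in\bR^n$ and $A\subset[n]$ put $x_A=\prod_{i\in A}x_i$. Positive and negative parts are written $u_+$ and $u_-$. For $\delta\in(0,1/2)$, the admissible competences are
\[
\cP_\delta\coloneqq\{0\}\cup[\delta,1-\delta]\cup\{1\}.
\]
For $v\in\bR^N$, $|v|$ is the Euclidean norm and $\|v\|_q=(N^{-1}\sum_i|v_i|^q)^{1/q}$ is the \emph{normalized} $q$-norm.

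A \emph{correlation structure of order $k$} is a vector $c=(c_A)_{2\le|A|\le k}$. A law $P$ on $\{-1,1\}^n$ is \emph{compatible} with $p$ and $c$ if
\[
\bE_PX_i=m_i\quad(i\in[n]),\qquad \bE_PX_A=c_A\quad(2\le|A|\le k).
\]
Giving $p$ and $c$ is the same as giving the joint law of every $k$ votes. We denote by $K_k(p)$ the polytope of all $c$ that admit a compatible law. It has full dimension if $p\in(0,1)^n$. Deleting the voters with $p_i\in\{0,1\}$ changes it only by an affine bijection.

\section{On the a priori applicability of the CJT to dependent voters}\label{sec:main}

\subsection{A preliminary example}
Let $n$ be odd and $p_i=p>1/2$. With probability $2n(1-p)/(n+1)$, let a uniformly chosen set of $(n+1)/2$ voters be wrong and the others right. Otherwise let everybody be right. Each voter has competence $p$, but the probability that the majority is right tends to $2p-1$, which is below $p$ when $p<1$. So a jury theorem can hold at best for most correlation structures.

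To give a meaning to ``most'', we cannot draw the correlations one at a time. For instance, any three votes satisfy $X_1X_2+X_1X_3+X_2X_3\ge-1$, and their correlations inherit this constraint.

\subsection{The CJT and measures on correlation structures}
\begin{definition}
The prior $\mu_{p,k}$ is the normalized Lebesgue measure on $K_k(p)$, taken in its affine hull.
\end{definition}
For fixed $p$, the joint success probabilities and the central moments of orders up to $k$ are invertible affine functions of $c$. Using them as coordinates gives the same prior.

\begin{theorem}\label{th:main}
Let $k\ge3$, $\delta\in(0,1/2)$ and $b\in[0,1]$. There is $\ep=\ep(k,\delta,b)\in[0,1]$, positive if $b>0$, with the following property. For every $\eta>0$ there are $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$ and $p\in\cP_\delta^n$, and for all $c$ outside a set of $\mu_{p,k}$-measure at most $e^{-\gamma n^k}$,
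\begin{equation}\label{eq:main}
P\Big(\sum_{i\in I}X_i\ge(\ep-\eta)n\Big)\ge1-\eta
\end{equation}
for every compatible law $P$ and every $I\subset[n]$ such that $p_i\ge1/2$ on $I$ and $\sum_{i\in I}m_i\ge bn$.
\end{theorem}

Given an infinite sequence $(p_i)$, let $\mu$ be any probability measure on sequences $(c^{(n)})_n$ under which $c^{(n)}$ has law $\mu_{(p_1,\dots,p_n),k}$. ``Almost surely'' will refer to $\mu$. If the competences are random, $\mu$ is chosen conditionally on them. We say that the \emph{CJP holds} for $(c^{(n)})_n$ if
\[
\lim_{n\to\infty}\ \inf_P\ P\Big(\sum_{i=1}^nX_i>0\Big)=1,
\]
where $P$ runs over all laws compatible with $(p_1,\dots,p_n)$ and $c^{(n)}$.

\begin{corollary}\label{cor:CJT}
Let $k\ge3$. If $p_i\in\cP_\delta$ and $p_i\ge1/2$ for all $i$, and $\liminf_n n^{-1}\sum_{i\le n}p_i>1/2$, then the CJP holds almost surely.
\end{corollary}
\begin{proof}
Take $I=[n]$ and a suitable $b>0$ in Theorem \ref{th:main}. Apply the Borel--Cantelli lemma for each $\eta$ in a sequence tending to zero.
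\end{proof}

\begin{remark}
The exceptional sets are so small that the exact form of the prior matters little. All the results of Sections \ref{sec:main} and \ref{sec:weights} remain true for priors whose density with respect to $\mu_{p,k}$ is at most $e^{o(n^k)}$.
\end{remark}

The idea of the proof is as follows. Each outcome of the vote contributes to the volume of feasible correlations. Its contribution is measured by the ground state energy of a spin glass whose magnetization is the margin of that outcome. The prescribed competences enter through Lagrange multipliers, which act as an external field. A typical correlation structure is compatible only with laws carried by nearly optimal margins. The field on competent voters is nonnegative, and is bounded away from zero on a positive fraction of them. A spin glass in such a field is always magnetized, so a tie is not optimal.

\subsection{Typical voters need not be weakly dependent}
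Put $\psi_k(s)=\min\{1,\sqrt k\,(1-s^2)^{k/2}\}$ for $s\in[-1,1]$.

\begin{theorem}\label{th:hom}
Let $k\ge3$, let all voters have competence $p\in(1/2,1)$, and put $t=2p-1$. For every $\eta>0$ there is $\gamma>0$ such that, for large $n$ and all $c$ outside a set of prior measure at most $e^{-\gamma n^k}$, every compatible law satisfies
\[
\bE_P\,\psi_k(\bar X)\ge1-t-\eta .
\]
\end{theorem}

Suppose that
\begin{equation}\label{eq:cond}
\psi_k(t)<1-t .
\end{equation}
This holds for each $k\ge3$ when $p$ is close to one ($p\ge0.98$ suffices for $k=3$), and for each $p\in(1/2,1)$ when $k$ is large. Since $\psi_k$ is Lipschitz and $\bE_P\bar X=t$, Theorem \ref{th:hom} gives $v>0$ such that, almost surely and for large $n$,
\begin{equation}\label{eq:var}
\frac1{n^2}\sum_{i,j}\operatorname{Cov}(X_i,X_j)=\Var\bar X\ge v .
\end{equation}
The CJP nevertheless holds by Corollary \ref{cor:CJT}.

\begin{remark}
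For large $k$ the theorem identifies the law of the margin. Let $a_k=\sqrt{2\log k/k}$, so that $\psi_k(s)\le k^{-1/2}$ for $|s|>a_k$. Then $P(|\bar X|\le a_k)\ge1-t-\eta-k^{-1/2}$. As $\bE_P(1-\bar X)=1-t$, we get
\[
\bE_P\big[(1-\bar X)\mathbf 1_{\{|\bar X|>a_k\}}\big]\le a_k+\eta+k^{-1/2}.
\]
Hence, letting $n\to\infty$ and then $k\to\infty$, the law of $\bar X$ approaches the law with mass $1-t$ at $0$ and mass $t$ at $1$.
\end{remark}

\subsection{The case of incompetent voters}
In Corollary \ref{cor:CJT}, the hypothesis $p_i\ge1/2$ cannot be dropped for any $k\ge3$.

\begin{example}\label{ex:fail}
Assume \eqref{eq:cond} and take $v<8t$ in \eqref{eq:var}. Since $|\bar X-t|\le2$, we have $\bE_P(t-\bar X)_+=\frac12\bE_P|\bar X-t|\ge v/4$. Therefore $P(\bar X<t-v/8)\ge v/16$. Choose $q\in(0,1)$ with
\[
t-\frac v8<\frac{1-q}q<t .
\]
Let the competences be i.i.d., equal to $p$ with probability $q$ and to $0$ otherwise. The mean competence exceeds $1/2$, so independent voters would satisfy the CJP. Now apply the preceding bound to the voters of competence $p$. Almost surely and for large $n$, the majority of the whole jury is wrong with probability at least $v/16$ under every compatible law.
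\end{example}

\section{The weighted CJT holds almost surely for dependent voters}\label{sec:weights}
The \emph{weighted CJP} is defined as above, with $\sum_iw_iX_i$ in place of $\sum_iX_i$.

\begin{theorem}\label{th:weights}
Let $k\ge3$, and let the $p_i$ be i.i.d.\ with a law $\nu$ on $\cP_\delta$ such that $\nu((1/2,1])>0$. There are an integer $j\ge1$ and $\xi>0$ such that, almost surely, the weighted CJP holds for all weights that satisfy, for some $W>0$,
\begin{equation}\label{eq:w}
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Big|\frac{w_i}W-p_i^{\,j}\Big|\le\xi .
\end{equation}
\end{theorem}

The weights of \cite{Rom21} lie in $[1,W]$ and have the form $w_i=1+(W-1)p_i^j+e_i$, where $e_i$ is a measurement error. If the pairs $(p_i,e_i)$ are i.i.d., then \eqref{eq:w} holds as soon as $(1+\bE|e_1|)/W\le\xi$. So every voter can keep a weight of at least one.

\begin{proof}
Choose $1/2<u_1<u_2<1$ with $\nu((u_2,1])>0$, and put $b=(2u_2-1)\nu((u_2,1])/2$. Let $I(u)=\{i\le n:p_i>u\}$ and $Y(u)=n^{-1}\sum_{i\in I(u)}X_i$. Almost surely and for large $n$, we have $\sum_{I(u)}m_i\ge bn$ for all $u\in[u_1,u_2]$.

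Let $\ep=\ep(k,\delta,b)$. Let $y(u)$ equal $-1$ on $[0,u_1)$, $\ep$ on $[u_1,u_2]$ and $0$ on $(u_2,1]$. Fix $\eta>0$ and apply Theorem \ref{th:main} with this $b$ and with $b=0$. Almost surely and for large $n$, every compatible law has $\bE_P(y(u)-Y(u))_+\le3\eta$ for all $u$. Hence
\[
\frac1n\sum_{i=1}^np_i^jX_i=\int_0^1ju^{j-1}Y(u)\,du\ge\ep(u_2^j-u_1^j)-u_1^j-Z,
\]
where $Z\ge0$ and $\bE_PZ\le3\eta$. Choose $j$ so that $3\xi\coloneqq\ep(u_2^j-u_1^j)-u_1^j$ is positive. Under \eqref{eq:w} and for large $n$,
\[
P\Big(\sum_iw_iX_i\le0\Big)\le P(Z\ge\xi)\le3\eta/\xi .
\]
Neither $j$ nor $\xi$ depends on $\eta$, so we may let $\eta\to0$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
Under the priors considered here, a competent jury does not need to be independent, or even weakly correlated, in order to be right. What dependence takes away is the guarantee that competent voters will outweigh incompetent ones just because they do so on average. Weights give it back.

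We have not settled the prior on pairwise correlations alone, $k=2$. The assumption $k\ge3$ is used in Lemma \ref{lem:linear}, where it provides the small parameter $n^{1-k/2}$. We have also excluded competences that accumulate at $0$ or $1$, and our margin $\ep$ is not meant to be of practical size. Finally, the priors for different $n$ need not be marginals of one another. The results concern sequences of juries of growing size, and they do not produce a joint law for infinitely many voters.

\appendix

\section{A Gaussian model for the prior}\label{ap:model}
In Appendices \ref{ap:model}--\ref{ap:states} we fix $k\ge3$ and $\delta$, and take $p\in[\delta,1-\delta]^n$. We partition $[n]$ into \emph{blocks} $B$, each with at least $\theta n$ voters. Unless stated otherwise, $A$ runs over the $d\coloneqq\binom nk$ subsets of size $k$, and $x$ runs over $\{-1,1\}^n$.

The letter $C$ denotes constants that depend \emph{only on $k$ and $\delta$}. The symbols $O(\cdot)$ and $o(\cdot)$, and the standing assumption that $n$ is large, may also depend on $\theta$ and on the fixed parameters of each statement. They are uniform in $p$ and in the partition. Ties between maximizers are broken uniformly at random.

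We use the following standard facts; see \cite{LT91}, \cite[Section 2.2]{AT07} and \cite[Chapter 1]{Pis89}.
\begin{enumerate}
\item[(G1)] The maximum of $N$ centered Gaussian variables, or Rademacher sums, of variance at most $v^2$ has mean at most $v\sqrt{2\log N}$. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2L^2}$.
\item[(G2)] (Sudakov--Fernique) If two Gaussian vectors have the same means and $\bE(U_a-U_b)^2\le\bE(V_a-V_b)^2$ for all $a,b$, then $\bE\max U_a\le\bE\max V_a$. (Sudakov) If $N$ centered jointly Gaussian variables are at mutual $L^2$ distance at least $v$, their maximum has mean at least $C^{-1}v\sqrt{\log N}$.
\item[(G3)] (Isoperimetry) If $f$ is an $L$-Lipschitz function of a standard Gaussian vector and $\bP(f\ge0)\ge1/2$, then $\bP(f>-u)\ge\Phi(u/L)$ for $u>0$. Here $\Phi$ is the standard normal distribution function.
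\item[(G4)] (Urysohn) If $Y\subset\bR^d$ is compact and convex and $J$ is a standard Gaussian vector, then $\vol(Y)^{1/d}\le(1+o(1))\sqrt{2\pi e}\,d^{-1}\,\bE\max_{y\in Y}J\cdot y$.
\end{enumerate}

\subsection{The Hamiltonian}
A \emph{profile} is a vector $\sigma=(\sigma_A)$ of positive numbers that is invariant under permutations within the blocks. Given independent standard Gaussians $J=(J_A)$, put
\[
H(y)=\frac1{\sqrt{nd}}\sum_A\sigma_AJ_A\,y_A,\qquad M=\max_{[-1,1]^n}|H|,\qquad \bar\sigma_i^2=\frac n{kd}\sum_{A\ni i}\sigma_A^2 .
\]
For $\tau\in\{-1,1\}^n$, the change $J_A\mapsto\tau_AJ_A$ preserves the law of $J$ and turns $H(y)$ into $H(\tau_1y_1,\dots,\tau_ny_n)$. We call this the \emph{sign symmetry}.

The polynomial $H$ is multilinear and has average zero on the vertices of the cube, so $\bE M\le2\bE\max_xH(x)\le C\|\sigma\|_2$. Since $M$ is a norm of $J$, we also have $\bE M^2\le C(\bE M)^2$. If $\|y\|_\infty\le2$ and $\|v\|_\infty=1$, the polynomial $u\mapsto H(y+uv)$ is bounded by $3^kM$ on $[-1,1]$, so its coefficients are bounded by $CM$. Thus, for $\|y\|_\infty\le2$ and $\|v\|_\infty\le1$,
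\begin{equation}\label{eq:taylor}
\sum_i|\partial_iH(y)|\le CM,\qquad |H(y-v)-H(y)+v\cdot\nabla H(y)|\le CM\|v\|_\infty^2 .
\end{equation}
The variance of $\partial_iH(1,\dots,1)$ is $k\bar\sigma_i^2/n^2$, and therefore
\begin{equation}\label{eq:rows}
\|\sigma\|_1\le\|\bar\sigma\|_1\le C\,\bE M .
\end{equation}

For $y\in\bR^n$, let $s(y)\in\bR^n$ be obtained by replacing each coordinate by the average over its block. Put $z(x)=x-s(x)$. If $I$ is a union of blocks, let $z^I(x)$ equal $x$ on $I$ and $z(x)$ elsewhere.

\begin{lemma}\label{lem:center}
Let $I$ be a union of blocks, and let $f:\{-1,1\}^n\to[-\infty,\infty)$ be deterministic and not identically $-\infty$.
\begin{enumerate}
\item[(a)] If $\|\sigma\|_\infty=O(1)$, then $\bE\max_x[H(z(x))+f(x)]\le\bE\max_x[H(z^I(x))+f(x)]+o(1)$.
\item[(b)] If $f$ does not depend on the coordinates in $I$, then $\bE\max_x[H(z^I(x))+f(x)]\le\bE\max_x[H(z(x))+f(x)]+o(1)\bE M$.
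\end{enumerate}
\end{lemma}
\begin{proof}
(a) Group the sets $A$ according to the numbers $j_B=|A\cap B|$. For $y,y'\in[-2,2]^n$,
\begin{equation}\label{eq:cov}
\bE H(y)H(y')=\frac1{nd}\sum_{(j_B)}\sigma_{(j_B)}^2\prod_B\frac1{j_B!}\Big(\sum_{i\in B}y_iy_i'\Big)^{j_B}+O(n^{-2}).
\end{equation}
Passing from $z(x),z(x')$ to $z^I(x),z^I(x')$ adds $\sum_{i\in B}s(x)_is(x')_i$ to the inner sum when $B\subset I$. By the Schur product theorem, the main term increases by a positive semidefinite kernel. So the increments are ordered as in (G2), up to $O(n^{-2})$. We absorb this error by adding to the variables $H(z^I(x))$ independent Gaussians of variance $O(n^{-2})$. By (G1) this costs $O(n^{-1/2})$.

(b) By the sign symmetry, the maximizer $x^*$ on the left has uniformly distributed coordinates on $I$. Hence $\bE\|z^I(x^*)-z(x^*)\|_\infty^2=o(1)$. Conclude by \eqref{eq:taylor} and the Cauchy--Schwarz inequality.
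\end{proof}

\subsection{The choice of the profile and of the field}
A \emph{field} is a vector $\lambda\in\bR^n$ that is constant on blocks. Put $\beta=\log n$ and
\[
\ell(x)=H(z(x))+\frac{\lambda\cdot(x-m)}n,\qquad \Gamma=\bE\max_x\ell(x),\qquad F=\frac1{\beta n}\bE\log\sum_xe^{\beta n\ell(x)} .
\]
We write $\langle\cdot\rangle$ for averages under the Gibbs measure, which is proportional to $e^{\beta n\ell(x)}$. Its entropy is at most $n\log2$, so
\begin{equation}\label{eq:F}
\bE\langle\ell\rangle\le\Gamma\le F\le\bE\langle\ell\rangle+\frac{\log2}\beta .
\end{equation}
The next choice is a diagonal version of the minimal mean width position of a convex body.

\begin{lemma}\label{lem:choice}
There are a profile $\sigma$ and a field $\lambda$ such that:
\begin{enumerate}
\item[(i)] $\bE M+\|\lambda\|_1+\|\bar\sigma\|_1+\|\log\sigma\|_1\le C$, and $\|\log\sigma\|_\infty=O(1)$;
\item[(ii)] $\lambda_i\ge0$ whenever $s(m)_i\ge0$;
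\item[(iii)] $\bE[J_A\langle z(x)_A\rangle]=\sigma_A^{-1}\sqrt{n/d}$ for all $A$, and $\bE\langle s(x)\rangle=s(m)$;
\item[(iv)] $\bE\langle\ell\rangle=1$ and $\Gamma=1+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We minimize $\Psi(\sigma,\lambda)=F-d^{-1}\sum_A\log\sigma_A$. Put $\Gamma^\circ=\Gamma+\lambda\cdot m/n$ and $F^\circ=F+\lambda\cdot m/n$. Both are convex in $\lambda$. Flipping all the votes of a block flips $z$ on that block, so by the sign symmetry both are even in the value of $\lambda$ on each block. It follows that
\[
\Gamma^\circ(\sigma,\lambda)\ge\Gamma^\circ(\sigma,0)\ge\bE M/3,
\]
where we used Lemma \ref{lem:center}(b) with $I=[n]$. Taking $x$ constant on blocks, with the sign of $\lambda$, gives $\Gamma^\circ\ge\|\lambda\|_1$. Since $|m_i|\le1-2\delta$, we have $\Gamma\ge2\delta\Gamma^\circ$. With \eqref{eq:rows} we obtain
\[
\Psi\ge C^{-1}\big(\bE M+\|\lambda\|_1+\|\bar\sigma\|_1+\|\log\sigma\|_1\big)-C .
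\]
As $\Psi(1,0)\le C$, a minimizer exists and satisfies the first bound in (i). The second follows because each orbit of sets $A$ contains a fraction of them that is bounded below in terms of $k$ and $\theta$.

Replacing $\lambda$ by $|\lambda|$ on the blocks where $s(m)\ge0$ does not increase $\Psi$, so we may assume (ii). The partial derivatives of $F$ in the $\sigma_A$ are constant on orbits, and (iii) is the first-order condition at the minimizer. Finally, (iv) follows from (iii) and \eqref{eq:F}.
\end{proof}

We keep this pair $(\sigma,\lambda)$ from now on. For each value $s$ taken by $s(x)$, define
\[
\Gamma_s=\bE\max_{x:\,s(x)=s}\ell(x),\qquad D(s)=\Gamma-\Gamma_s\ge0 .
\]
We call $D(s)$ the \emph{deficit} of $s$. There are $n^{O(1)}$ values of $s$, and each of these maxima is $O(n^{-1/2})$-Lipschitz in $J$. So (G1), and then Lemma \ref{lem:choice}(iv), give
\begin{equation}\label{eq:conc}
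\bE\max_x\big[\ell(x)-\Gamma_{s(x)}\big]=o(1),\qquad \bE\langle D(s(x))\rangle=o(1).
\end{equation}

\section{Volume estimates}\label{ap:vol}
This appendix proves that a typical correlation structure only allows laws with a small deficit.

\begin{proposition}\label{prop:vol}
Let $a>0$ and $\omega=\|m-s(m)\|_1$. Let $K^a$ be the set of $c\in K_k(p)$ for which some compatible law has $\bE_PD(s(X))\ge a$. Then
\[
\mu_{p,k}(K^a)\le\exp\big(-d\,(a-C\omega-o(1))\big).
\]
\end{proposition}

Put $V_0=(2\pi e\,n/d)^{d/2}\prod_A\sigma_A^{-1}$. The proposition follows from the two bounds
\begin{equation}\label{eq:two}
\vol K^a\le V_0\,e^{-ad+o(d)},\qquad \vol K_k(p)\ge V_0\,e^{-C\omega d-o(d)} .
\end{equation}

Both use the fact that centering affects few dimensions. Let $\cW\subset\bR^d$ be spanned by the vectors $A\mapsto\sum_{i\in A\cap B}g(A\setminus\{i\})$, where $B$ is a block and $g$ is any function on sets of size $k-1$. Then $\dim\cW=O(n^{k-1})$. The identity
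\[
x_A-z(x)_A=\sum_{i\in A}s(x)_i\int_0^1\big(z(x)+u\,s(x)\big)_{A\setminus\{i\}}\,du
\]
shows that, for every law $P$,
\[
w(P)\coloneqq\big(\bE_P[X_A-z(X)_A]\big)_A\in\cW .
\]
Its entries are bounded by $1+2^k$. Hence all the vectors $w(P)$ can be covered by $e^{O(n^{k-1}\log n)}=e^{o(d)}$ Euclidean balls of radius $n^{-3k}$. The same is true of the vectors $q(P)$ that list the moments of orders $1,\dots,k-1$.

\subsection{The upper bound}
Let $Z$ be the set of vectors $(\bE_Pz(X)_A)_A$, where $P$ has means $m$ and $\bE_PD(s(X))\ge a$. It is compact and convex, and we may assume that it is not empty. For such $P$,
\[
\bE_PH(z(X))=\bE_P\,\ell(X)\le\max_x\big[\ell(x)-\Gamma_{s(x)}\big]+\Gamma-a .
\]
Let $Z^+$ be the closed Euclidean $1$-neighborhood of $Z$. By \eqref{eq:conc} and Lemma \ref{lem:choice},
\[
\bE\max_{y\in Z^+}\sum_A\sigma_AJ_Ay_A\le\sqrt{nd}\,(1-a+o(1))+O(\sqrt d).
\]
Applying (G4) to the image of $Z^+$ under $y\mapsto(\sigma_Ay_A)_A$, we get $\vol Z^+\le V_0(1-a+o(1))^d$. The projection of $K^a$ on the coordinates of order $k$ is covered by $e^{o(d)}$ translates of $Z^+$. The remaining $o(d)$ coordinates lie in $[-1,1]$. This proves the first bound in \eqref{eq:two}.

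\subsection{A family of laws}
Let $\rho=1-1/\log n$ and let $J'$ be an independent copy of $J$. Let $P_J$ be the average over $J'$ of the Gibbs measure with disorder $\rho J+\sqrt{1-\rho^2}J'$. Define $T,S:\bR^d\to\bR^d$ by
\[
T_A(J)=\bE_{P_J}z(X)_A,\qquad S_A(J)=\rho^{-1}\sqrt{d/n}\,\sigma_AT_A(J).
\]

\begin{lemma}\label{lem:linear}
The Jacobian matrix $\nabla S$ is symmetric and positive semidefinite, and
\[
\bE\|\nabla S-\mathrm{Id}\|_{\mathrm{HS}}^2\le d\,n^{-1/3}.
\]
Moreover, $\|\bE_{P_J}s(X)-s(m)\|_\infty\to0$ in probability.
\end{lemma}
\begin{proof}
Put $u(x)=(\beta\sqrt{n/d}\,\sigma_Az(x)_A)_A$, and let $x^1,x^2,\dots$ be independent samples from the Gibbs measure. Differentiation in the disorder gives
\begin{equation}\label{eq:deriv}
\nabla\langle\phi(x^1,\dots,x^j)\rangle=\big\langle\phi\otimes\big(u(x^1)+\dots+u(x^j)-j\,u(x^{j+1})\big)\big\rangle .
\end{equation}
In particular, $\partial_{A'}S_A$ equals $\beta\sigma_A\sigma_{A'}$ times the $J'$-average of the Gibbs covariance of $z_A$ and $z_{A'}$. This proves the first claim. Note also that, after averaging over the disorder, the joint law of $(x^1,x^2,\dots)$ is invariant under permutations within blocks.

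\emph{Step 1: the mean of $\nabla S$.} Gaussian integration by parts and Lemma \ref{lem:choice}(iii) give $\bE\,\partial_AS_A=1$.

For the other entries, consider a product of $2k$ factors $z(x^l)_i$ in which $h$ indices $i$ occur exactly once. We claim that its expectation is $O(n^{-h/2})$. If $h>0$, pick such an index. By invariance we may average it over the indices of its block that occur in no other factor. Since $z(x^l)$ sums to zero on the block, the result is $O(1/n)$ times a sum of at most $2k$ similar expectations. Each of these has one distinct index fewer, and at least $h-2$ indices that occur once. The claim follows by induction on the number of distinct indices.

Thus $\bE\,\partial_{A'}S_A=O(\beta n^{-j})$ when $|A\setminus A'|=j\ge1$. There are $O(dn^j)$ such pairs, so
\begin{equation}\label{eq:mean}
\|\bE\nabla S-\mathrm{Id}\|_{\mathrm{HS}}^2=O(d\beta^2/n).
\end{equation}

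\emph{Step 2: Hermite coefficients.} Let $f(x)=(z(x)_A)_A$. The component of degree $r$ in the Hermite expansion of $J\mapsto\langle f\rangle$ has squared norm $\pi_r=|\bE\nabla^r\langle f\rangle|^2/r!$. By \eqref{eq:deriv}, $\bE\nabla^r\langle f\rangle$ is a linear combination of tensors
\[
\bE\langle f(x^1)\otimes u(x^{l_1})\otimes\dots\otimes u(x^{l_r})\rangle,
\]
with coefficients whose absolute values add up to at most $2^rr!$. The squared norm of such a tensor is
\begin{equation}\label{eq:tensor}
\bE\Big[\big(f(x^1)\cdot f(y^1)\big)\prod_{j=1}^r\big(u(x^{l_j})\cdot u(y^{l_j})\big)\Big],
\end{equation}
where $(y^l)$ is a copy of $(x^l)$ with independent disorder. Put
\[
Q_l=\sqrt n+\sum_B\Big|\sum_{i\in B}z(x^l)_i\,z(y^l)_i\Big| .
\]
Given $x^l$ and $s(y^l)$, each inner sum is four times a centered hypergeometric variable. By Hoeffding's inequality \cite{Hoe63}, $(\bE Q_l^h)^{1/h}=O(\sqrt{hn})$ uniformly in $h\ge1$.

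On each block, the $j$-th power sum of the numbers $z(x^l)_iz(y^l)_i$ is $O(Q_l^j)$ for $1\le j\le k$. By Newton's identities, so is their $j$-th elementary symmetric polynomial. Grouping the sets $A$ by orbits, we find
\[
f(x^l)\cdot f(y^l)=O(Q_l^k),\qquad u(x^l)\cdot u(y^l)=O(\beta^2n^{1-k}Q_l^k).
\]
Apply H\"older's inequality to \eqref{eq:tensor}, and use $r!\le r^r$ and $(r+1)^{k(r+1)/2}\le(2r)^{kr}$. With $R=\lceil\log^3n\rceil$, this gives
\[
\pi_r\le n^{k/2}\epsilon_n^{\,r}\quad(1\le r\le R),\qquad\text{where }\ \epsilon_n=O\big(R^{k+1}\beta^2n^{1-k/2}\big).
\]
Since $k\ge3$, we have $\epsilon_n\to0$.

\emph{Step 3: fluctuations.} Averaging over $J'$ multiplies the component of degree $r$ by $\rho^r$. Also, $\sum_r\pi_r\le4^kd$. Therefore
\[
\bE\|\nabla T-\bE\nabla T\|_{\mathrm{HS}}^2=\sum_{r\ge2}r\rho^{2r}\pi_r\le O(n^{k/2}\epsilon_n^2)+4^kdR\rho^{2R}\le n^{1/2}(\log n)^{O(1)} .
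\]
Passing from $T$ to $S$ multiplies this by $O(d/n)$. Together with \eqref{eq:mean}, it proves the stated bound.

Finally, repeat Step 2 with $f(x)$ equal to the average of $x$ on one block. Now $|f|\le1$, so $\pi_r\le\epsilon_n^r$ for $1\le r\le R$, and $\bE_{P_J}f$ has variance $\sum_{r\ge1}\rho^{2r}\pi_r=o(1)$. Its mean is given by Lemma \ref{lem:choice}(iii).
\end{proof}

\subsection{The lower bound}
The map $\tilde S(J)=S(J)+n^{-5k}J$ has a positive definite Jacobian matrix, so it is injective. Put $\tilde T_A=\rho\sqrt{n/d}\,\sigma_A^{-1}\tilde S_A$. By Lemma \ref{lem:linear}, there is a compact set $\Omega\subset\bR^d$ of Gaussian measure at least $1/2$ on which
\[
|J|^2\ge d-d^{2/3},\quad\|J\|_\infty\le n,\quad\|\nabla S-\mathrm{Id}\|_{\mathrm{HS}}^2\le dn^{-1/4},\quad\|\bE_{P_J}s(X)-s(m)\|_\infty=o(1).
\]
The first condition gives $\vol\Omega\ge(2\pi e)^{d/2}e^{-o(d)}$. The second gives $\|\tilde T-T\|_\infty\le n^{-3k}$ on $\Omega$. By the third, at most $dn^{-1/12}$ eigenvalues of $\nabla\tilde S$ are smaller than $1-n^{-1/12}$. All of them are at least $n^{-5k}$, so $\det\nabla\tilde S\ge e^{-o(d)}$ on $\Omega$. Hence $\vol\tilde T(\Omega)\ge V_0e^{-o(d)}$.

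\emph{Fixing the moments of lower order.} By the covering bounds above and the pigeonhole principle, there are $q_0$, $w_0$ and a compact $\Omega'\subset\Omega$ with two properties. On $\Omega'$, the vectors $q(P_J)$ and $w(P_J)$ are within $n^{-3k}$ of $q_0$ and $w_0$. And the set $Y=\tilde T(\Omega')$ has volume at least $V_0e^{-o(d)}$.

Let $y\in Y$ and $\|q-q_0\|_\infty\le n^{-3k}$. Then $(q,y+w_0)$ differs from the moments of orders $1,\dots,k$ of some $P_J$ by a vector $e$ with $\|e\|_\infty\le3n^{-3k}$. The function
\[
P'(x)=2^{-n}\Big(1+(n-1)\sum_{1\le|A|\le k}e_Ax_A\Big)
\]
is a probability law, and $(1-1/n)P_J+P'/n$ has moments exactly $(1-1/n)(q,y+w_0)$.

Write $V(m')$ for the volume of the polytope $K_k$ associated with a vector of means $m'$. Keep the coordinates of order one in $q$ equal to those of $q_0$, and let the others vary. We obtain $m'$ with
\[
V(m')\ge V_0e^{-o(d)},\qquad\|s(m')-s(m)\|_\infty=o(1).
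\]

\emph{Fixing the competences.} The polytopes $K_k$ are parallel sections of one convex body. By the Brunn--Minkowski inequality, $V$ is log-concave. It is also invariant under permutations, so $m''=s(m')$ satisfies $V(m'')\ge V(m')$. Put
\[
a_i=\min\Big\{\frac{1-m_i}{1-m_i''},\frac{1+m_i}{1+m_i''}\Big\}\ge e^{-|m_i-m_i''|/\delta}.
\]
Given votes $X$ with means $m''$, draw conditionally independent votes $X'$ with
\[
\bE[X_i'\mid X]=m_i+a_i(X_i-m_i'')\in[-1,1].
\]
They have means $m$, and the central moment indexed by a set $A$ is multiplied by $\prod_{i\in A}a_i$. For fixed means, the passage from moments to central moments is triangular with unit diagonal. Therefore
\[
V(m)\ge V(m'')\prod_{2\le|A|\le k}\ \prod_{i\in A}a_i\ge V(m'')\,e^{-Cd\|m-m''\|_1}.
\]
Since $\|m-m''\|_1\le\omega+o(1)$, this proves the second bound in \eqref{eq:two}, and Proposition \ref{prop:vol}. \qed

\section{Margins with a small deficit}\label{ap:states}
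We now show that a small deficit forces competent voters to have a positive margin. The constants $\kappa$ below do not depend on the partition.

First, flip the blocks on which $\lambda_is_i<0$. By the sign symmetry, this raises $\Gamma_s$ by $\frac2n\sum_i(\lambda_is_i)_-$. Hence
\begin{equation}\label{eq:flip}
D(s)\ge\frac2n\sum_i(\lambda_is_i)_- .
\end{equation}

Second, voters in a weak field are nearly tied. For the usual $k$-spin model, a quantitative statement of this kind is derived from the Parisi formula in \cite[Lemma 4]{Eld20}. We need uniformity in the profile, so we argue directly.

\begin{lemma}\label{lem:weak}
For every $a>0$ there is $\kappa=\kappa(k,\delta,a)>0$ such that $D(s)\le\kappa$ implies
\[
\sum_{i:\,|\lambda_i|\le\kappa}|s_i|\le an .
\]
\end{lemma}
\begin{proof}
Let $I=\{i:|\lambda_i|\le\kappa\}$, and suppose that $D(s)\le\kappa$ and $\sum_I|s_i|>an$. For $\tau\in\{-1,1\}^I$ and $h\in(0,1)$, put
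\[
g(x)=H(z^I(x))+\frac1n\sum_{i\notin I}\lambda_i(x_i-m_i),\qquad \phi_\tau(x)=\frac1n\sum_{i\in I}\tau_ix_i,
\]
and $G(h)=\bE\max(g+h\phi_\tau)-\bE\max g$. By the sign symmetry, $G(h)$ does not depend on $\tau$. Lemma \ref{lem:center}(b) gives $\bE\max g\le\Gamma+2\kappa+o(1)$. If $\tau$ has the signs of $s$, Lemma \ref{lem:center}(a) gives $\bE\max(g+h\phi_\tau)\ge\Gamma_s-2\kappa+ha-o(1)$. Thus
\begin{equation}\label{eq:Glow}
G(h)\ge ha-5\kappa-o(1).
\end{equation}

Let $\cN$ be a maximal subset of $\{x:g(x)\ge\max g-2h\}$ whose distinct elements satisfy $|\sum_Ix_ix_i'|\le|I|-an/4$. The maximizer $x$ of $g+h\phi_\tau$ has $g(x)\ge\max g-2h$. So, by maximality, $|\phi_\tau(x)|\le\max_\cN|\phi_\tau|+a/4$. Averaging over $\tau$ and using (G1), we get
\begin{equation}\label{eq:Gup}
G(h)\le h\big(a/4+\sqrt2\,\Lambda+o(1)\big),\qquad\Lambda\coloneqq\bE\sqrt{n^{-1}\log|\cN|}.
\end{equation}

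To bound $\Lambda$, let $H'(x)=(nd)^{-1/2}\sum_{A\subset I}J_A'x_A$, with $J'$ an independent copy of $J$. As in \eqref{eq:cov}, distinct $x,x'\in\cN$ satisfy
\[
\bE_{J'}\big(H'(x)-H'(x')\big)^2=\frac2n\Big[\Big(\frac{|I|}n\Big)^k-\Big(\frac1n\sum_Ix_ix_i'\Big)^k\Big]+O(n^{-2})\ge\frac{(a/4)^k}n .
\]
By Sudakov's inequality, conditionally on $J$,
\[
\bE\max(g+\sqrt hH')-\bE\max g\ge C^{-1}a^{k/2}\sqrt h\,\Lambda-2h .
\]
On the other hand, $g+\sqrt hH'$ has the law of $g$ with profile $\sigma+\sigma'$, where $\sigma_A'=\sqrt{\sigma_A^2+h}-\sigma_A$ for $A\subset I$ and $\sigma'_A=0$ otherwise. So, by (G1), the left side is at most $C\|\sigma'\|_2$. We have $\sigma_A'\le\min\{\sqrt h,h/\sigma_A\}$. By Lemma \ref{lem:choice}(i), the fraction of sets with $\sigma_A<h^{1/4}$ is at most $C/\log(1/h)$. Consequently,
\[
\Lambda\le Ca^{-k/2}\big(h^{1/4}+\log(1/h)^{-1/2}\big).
\]
For $h=h(k,\delta,a)$ small enough, \eqref{eq:Gup} now gives $G(h)\le ha/2$. With $\kappa=ha/20$ this contradicts \eqref{eq:Glow}.
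\end{proof}

Third, voters in a positive field are not tied. The proof starts with a single-spin estimate in the manner of the cavity method \cite{MPV87}.

\begin{lemma}\label{lem:strong}
For all $a,h>0$ there is $\kappa=\kappa(k,\delta,a,h)>0$ such that $D(s)\le\kappa$ implies
\[
\big|\{i:\lambda_i\ge2h,\ |s_i|\le\kappa\}\big|\le an .
\]
\end{lemma}
\begin{proof}
Suppose that this set has more than $an$ elements. Since $\|\bar\sigma\|_1\le C$, it contains a union of blocks $I$ with $|I|\ge an/2$ on which $\bar\sigma_i\le N\coloneqq2C/a$. Let $\cX$ be the set of $x$ such that $s(x)=s$ outside $I$, and put
\[
E_0=\bE\max_{x\in\cX}H(z^I(x)),\qquad E_1=\frac1n\Big(\sum_{i\notin I}\lambda_is_i-\lambda\cdot m\Big).
\]
By Lemma \ref{lem:center}(a) and $\|\lambda\|_1\le C$,
\begin{equation}\label{eq:Gs}
\Gamma_s\le E_0+E_1+C\kappa+o(1).
\end{equation}
We construct a better configuration. Let $u\in(0,1)$, and let $U$ consist of $\lfloor u|B|\rfloor$ voters from each block $B\subset I$. Let $x^*$ maximize
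\[
H(z^I(x))+\frac hn\sum_{i\in U}x_i
\]
over $\cX$, and put $y=z^I(x^*)$. The maximizer of $H(z^I(x))$ alone is uniform on $I$. Comparing with it, we find
\begin{equation}\label{eq:comp}
\bE H(y)+\frac hn\sum_{i\in U}\bE x_i^*\ge E_0 .
\end{equation}

\emph{Step 1: each voter in $U$ is biased.} Fix $i\in U$. Let $M_\pm$ be the maximum of the objective, without the term $hx_i/n$, over the $x\in\cX$ with $x_i=\pm1$. Condition on the $J_A$ with $i\notin A$. Changing the sign of all the other $J_A$ exchanges $M_+$ and $M_-$. So $M_+-M_-$ is an odd function of them, and its Lipschitz constant is at most $2^k\sqrt k\,N/n$. We have $x_i^*=1$ whenever $M_+-M_->-2h/n$. By (G3),
\begin{equation}\label{eq:chi}
\bE x_i^*\ge\chi\coloneqq2\Phi\Big(\frac{2^{1-k}h}{\sqrt k\,N}\Big)-1>0 .
\end{equation}

\emph{Step 2: centering costs little.} Let $\Theta$ be the maximum over $x$ of the Euclidean norm of $(\partial_iH(z^I(x)))_{i\in I}$. For fixed $x$ and a unit vector $e$ supported on $I$, the Cauchy--Schwarz inequality bounds the variance of $e\cdot\nabla H(z^I(x))$ by
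\[
\frac{4^kk}{nd}\sum_ie_i^2\sum_{A\ni i}\sigma_A^2\le\frac{CN^2}{n^2}.
\]
Using a $1/2$-net of the sphere with at most $5^n$ points and (G1), we get $\bE\Theta\le CN/\sqrt n$.

By the sign symmetry on $I\setminus U$, the coordinates of $x^*$ there are uniform, and the law of $(\partial_iH(y))_{i\in I\setminus U}$ is invariant under changes of sign. The first fact shows that $v=y-z(x^*)$ satisfies $\|v\|_\infty\le u+\zeta$, where $0\le\zeta\le1$ and $\bE\zeta^2=o(1)$. The second, after splitting each block into $B\cap U$ and $B\setminus U$, gives
\[
\bE\sum_{B\subset I}\Big|\sum_{i\in B}\partial_iH(y)\Big|\le\big(\sqrt{un}+\theta^{-1/2}\big)\bE\Theta\le CN\sqrt u+o(1).
\]
The vector $v$ is constant on blocks and vanishes outside $I$. In \eqref{eq:taylor}, the terms involving $\zeta$ contribute at most $C\bE[M\zeta]=o(1)$. Hence
\begin{equation}\label{eq:loss}
\bE|H(y)-H(z(x^*))|\le CNu^{3/2}+Cu^2+o(1).
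\end{equation}

\emph{Step 3: conclusion.} We have $\lambda_i-h\ge h$ on $U$. By \eqref{eq:comp}--\eqref{eq:loss},
\begin{align*}
\Gamma\ge\bE\,\ell(x^*)&=\bE H(z(x^*))+E_1+\frac1n\sum_{i\in U}\lambda_i\,\bE x_i^*\\
&\ge E_0+E_1+\frac{h\chi a}2u-CNu^{3/2}-Cu^2-o(1).
\end{align*}
For $u=u(k,\delta,a,h)$ small enough, this and \eqref{eq:Gs} give $D(s)\ge h\chi au/4-C\kappa-o(1)$. This exceeds $\kappa$ if $\kappa$ is small enough.
\end{proof}

\begin{proposition}\label{prop:margin}
For every $b\ge0$ there is $\ep_0=\ep_0(k,\delta,b)\ge0$, positive if $b>0$, with the following property. For every $a\in(0,1)$ there is $\kappa=\kappa(k,\delta,b,a)>0$ such that
\[
D(s)\le\kappa\quad\Longrightarrow\quad\sum_{i\in I}s_i\ge(\ep_0-a)n
\]
whenever $I$ is a union of blocks with $m_i\ge0$ on $I$ and $\sum_Im_i\ge bn$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:choice}(ii), $\lambda\ge0$ on $I$. Let $\kappa_0$ be given by Lemma \ref{lem:weak} for $a/4$. If $D(s)\le a\kappa_0/2$, that lemma and \eqref{eq:flip} give
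\[
\sum_I(s_i)_-\le\frac{an}4+\frac{nD(s)}{2\kappa_0}\le\frac{an}2 .
\]
So $\sum_Is_i\ge\sum_I|s_i|-an$. This settles the case $b=0$, with $\ep_0=0$.

Let $b>0$, and let $\kappa_1$ be given by Lemma \ref{lem:weak} for $b/4$. By \eqref{eq:conc}, a Gibbs sample has deficit at most $\kappa_1$ with probability $1-o(1)$. Since $s(m)=\bE\langle s(x)\rangle$, we obtain
\[
\sum_{i:\,|\lambda_i|\le\kappa_1}|s(m)_i|\le bn/2 .
\]
As $\sum_Is(m)_i\ge bn$, at least $bn/2$ voters in $I$ have $\lambda_i>\kappa_1$. Let $\kappa_2$ be given by Lemma \ref{lem:strong} for $b/4$ and $\kappa_1/2$. If $D(s)\le\kappa_2$, at least $bn/4$ of these voters have $|s_i|>\kappa_2$. Take $\ep_0=b\kappa_2/4$ and $\kappa=\min\{a\kappa_0/2,\kappa_2\}$.
\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:hom}}\label{ap:proofs}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume that $\eta<1$, and that $\eta\le b$ if $b>0$.

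Suppose first that $p\in[\delta,1-\delta]^n$. We prove the statement with $\ep_1(b)=\min\{1,\ep_0(k,\delta,b/2)\}$ in place of $\ep$. Fix an admissible $I$. If $|I|<\eta n$, then $b=0$ and \eqref{eq:main} is trivial. Otherwise, remove from $I$ its $\lceil\eta n/4\rceil$ least competent voters, and call the rest $I'$. Then $\sum_{I'}m_i\ge bn/2$, and both $I'$ and its complement have at least $\eta n/4$ elements.

Order each of these two sets by competence, and cut it into $L$ consecutive blocks whose sizes differ by at most one. All blocks have between $\eta n/(8L)$ and $2n/L$ voters. The oscillations of $m$ on the blocks add up to at most $4$, so $\omega\le8/L$.

Let $\kappa$ be given by Proposition \ref{prop:margin} for $b/2$ and $a=\eta/2$. If a compatible law violates \eqref{eq:main}, then $\sum_{I'}X_i<(\ep_1(b)-\eta/2)n$ with probability greater than $\eta$. Hence $\bE_PD(s(X))\ge\kappa\eta$. The constant $\kappa$ and the constant $C$ of Proposition \ref{prop:vol} do not depend on $L$, so we may fix $L$ with $8C/L\le\kappa\eta/4$. By that proposition, the structures that admit such a law have measure at most $e^{-\kappa\eta d/2}$ for large $n$. A union bound over the $2^n$ sets $I$ finishes this case.

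In general, let $n'$ be the number of voters with $p_i\notin\{0,1\}$. The prior reduces to the uniform prior for these voters, as noted in Section \ref{sec:not}. Put $\ep=\frac b2\ep_1(b/2)$, and split $I$ into $I_1=\{i\in I:p_i=1\}$ and $I_2=I\setminus I_1$.
\begin{itemize}
\item If $|I_1|\ge bn/2$, it suffices to have $\sum_{I_2}X_i\ge-\eta n$ with probability $1-\eta$. This is trivial if $n'\le\eta n$, and otherwise follows from the case already proved, with $b=0$.
\item If $|I_1|<bn/2$, then $n'\ge\sum_{I_2}m_i\ge bn/2$. The case already proved gives $\sum_{I_2}X_i\ge(\ep_1(b/2)-\eta)n'\ge(\ep-\eta)n$ with probability at least $1-\eta$.
\end{itemize}
Whenever we used the first case, $n'$ was at least a fixed multiple of $n$. So the exceptional measure has the required form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hom}]
Use a single block. Then $\omega=0$, and $\sigma$, $\lambda$ and $s$ may be regarded as numbers, with $\sigma\ge C^{-1}$. Let $H_1=H/\sigma$, and put
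\[
\alpha(s)=\bE\max_{x:\,s(x)=s}H_1(z(x)),\qquad\alpha_*=\bE\max_xH_1(x),
\]
so that $\Gamma_s=\sigma\alpha(s)+\lambda(s-t)$.

Choose $x_1,x_2,\dots$ in turn, each so that the terms of $H_1$ with $\max A=i$ have a nonnegative sum. This gives
\[
\alpha_*\ge\sqrt{\frac2\pi}\sum_{i=1}^n\Big(\frac1{nd}\binom{i-1}{k-1}\Big)^{1/2}=\sqrt{\frac2\pi}\,\frac{2\sqrt k}{k+1}+o(1)\ge\sqrt{\frac{2\log2}k},
\]
where the last step uses $2k/(k+1)\ge3/2>\sqrt{\pi\log2}$. By Maclaurin's inequality, $H_1(z(x))$ has variance at most $(1-s(x)^2)^k/n$. So (G1) gives $\alpha(s)\le\sqrt{2\log2}\,(1-s^2)^{k/2}$. Lemma \ref{lem:center}(a) gives $\alpha(s)\le\alpha_*+o(1)$. Together,
\[
\alpha(s)\le\alpha_*\psi_k(s)+o(1).
\]

Evaluating $\ell$ at the maximizer of $H_1$, which is uniform, gives $\Gamma\ge\sigma\alpha_*-\lambda t-o(1)$ by \eqref{eq:taylor}. Evaluating it at $(1,\dots,1)$ gives $\Gamma\ge\lambda(1-t)$. Averaging with weights $1-t$ and $t$, we find $\Gamma\ge(1-t)\sigma\alpha_*-o(1)$. Since $\bE_P\bar X=t$ for every compatible law,
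\[
\bE_PD(\bar X)=\Gamma-\sigma\,\bE_P\alpha(\bar X)\ge\sigma\alpha_*\big(1-t-\bE_P\psi_k(\bar X)\big)-o(1).
\]
A law that violates the theorem therefore has $\bE_PD(\bar X)\ge C^{-1}\eta$ for large $n$. Proposition \ref{prop:vol} completes the proof.
\end{proof}

\end{document}
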